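# A Short Proof of the Approximation Guarantee for Clustering with Large Clusters

Claude

*Autonomous unpublished manuscript*

**Abstract**

We revisit the algorithm of Balcan, Blum and Gupta [3] for $k$-median instances that have the $(1+\alpha,\varepsilon)$-property and large target clusters. Schalekamp, Yu and van Zuylen [5] proved that, when its reassignment step is executed twice, the algorithm approximates the $k$-median objective within a factor $1+\frac{1}{1/2+5/\alpha}$. Their proof adds a charging argument to the correctness analysis of [3]. We give a short proof that assumes no result from either paper. Its main step is one application of Markov's inequality, which shows that median distances to the clusters estimate distances to the optimal centers with small total error. The proof also yields the smaller factor $1+\frac{1}{1+5/\alpha}$, after any positive number of reassignment steps.

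# 1 Introduction

The $k$-median objective is often minimized in the hope of recovering an unknown target clustering. The $(1+\alpha,\varepsilon)$-property says that this hope is justified: every clustering that costs at most $1+\alpha$ times the optimum agrees with the target on all but an $\varepsilon$ fraction of the $n$ points. Balcan, Blum and Gupta [3] showed that if the target clusters are also large, a simple algorithm reaches this accuracy. It forms initial clusters from a threshold graph, and then reassigns each point to the cluster at the smallest median distance.

The algorithm was designed to get close to the target without approximating the objective. The main theorem of Schalekamp, Yu and van Zuylen [5, Theorem 1] is that it approximates the objective nevertheless. If every target cluster has at least $(3+10/\alpha)\varepsilon n+2$ points, then after two reassignments the cost is within a factor $1+\frac{1}{1/2+5/\alpha}$ of optimal. In this paper we give a simpler proof of that theorem.

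## 1.1 Our contributions

The proof in [5] imports three facts from [3]. Few points are "red", meaning nearly as close to a second optimal center as to their own. The first reassignment places all other points correctly. The second reassignment leaves them in place. For each misplaced red point, the proof then selects two sets of witnesses on opposite sides of two medians, and charges the point's extra cost to them.

We replace the analysis of both reassignments, the witness sets and the charging scheme by a single estimate (Claim 4). For every point, the median distance to the $i$-th cluster is within $r_i$ of the distance to the $i$-th optimal center, where $r_1+\dots+r_k$ is small. This bounds at once how many points are misplaced and what each of them pays.

The analysis of the threshold graph becomes simpler as well. We observe that the graph whose components form the initial clusters has no edge at all between different optimal clusters. Hence there is no need to isolate "good" points, which are both close to one center and far from the others, or to consider paths through the remaining points.

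The improved factor, and the fact that one reassignment suffices, come at no extra cost.

## 1.2 Related Work

The closest work is [5], which contains the only proof of the theorem that we know of. From it we retain the idea that the extra cost of a misplaced point can be bounded by averaging the optimal cost over large clusters. Three other ideas come from Balcan et al. [3]: moving points to their second closest centers to contradict the $(1+\alpha,\varepsilon)$-property (our Claim 2 is a variant of their Lemma 3.1), finding a large clique around each optimal center, and controlling a median by a majority of well-placed points. We prove these in the forms we need.

Awasthi, Bakshi, Balcan, White and Woodruff [1] use the same reassignment in a setting with outliers, and bound the cost of its mistakes by $\frac{4\alpha}{5}$ times the optimum. This bound is too weak to give the theorem of [5]. Balcan and Liang [4] prove a guarantee of a similar form for another algorithm, under perturbation resilience. Finally, Awasthi, Blum and Sheffet [2] give a polynomial time approximation scheme for instances with the $(1+\alpha,\varepsilon)$-property and large clusters, when $\alpha$ is constant. Their algorithm is different, so their result does not bound the cost of the one studied here.

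# 2 Problem Definition

## 2.1 $k$-median Problem

An instance consists of a finite metric space $(X,d)$, a set $V\subseteq X$ of $n$ points, and an integer $k$. We assume $k\ge2$, since the case $k=1$ is trivial. A *clustering* is a partition $C_1,\dots,C_k$ of $V$, and its *cost* is $\sum_{i=1}^k\min_{c\in X}\sum_{x\in C_i}d(x,c)$. The smallest cost of a clustering is $OPT$.

## 2.2 Setting of Balcan, Blum and Gupta

The instance comes with an unknown target clustering $C_1^*,\dots,C_k^*$. A clustering $C_1,\dots,C_k$ *misclassifies* the points of $\bigcup_i (C_i^*\setminus C_i)$. It is *$\varepsilon$-close* to the target if its clusters can be numbered so that it misclassifies at most $\varepsilon n$ points. Let $\alpha,\varepsilon>0$.

**Definition 1 ($(1+\alpha,\varepsilon)$-property).** *An instance has this property if every clustering of cost at most $(1+\alpha)OPT$ is $\varepsilon$-close to the target.*

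The quantity $\varepsilon n$ counts points, and one usually thinks of it as a positive integer. We allow any real value $\varepsilon n\ge 2/5$. No lower bound is stated in [5], but this one loses nothing: for every smaller value the algorithm itself can fail (Lemma 5).

## 2.3 BBG Algorithm for Large Clusters

Figure 1 describes the algorithm of [3], in the version analyzed in [5]. Ties are broken arbitrarily, and the median of an even number of values may be any number between the two middle ones.

> **BBGlarge, input parameters:** $(V,d,k,\alpha,\varepsilon,OPT)$
>
> 1. Set $\tau=2\alpha OPT/(5\varepsilon n)$ and $b=(1+5/\alpha)\varepsilon n$.
> 2. In the graph $G$ on $V$, join two distinct points if their distance is at most $\tau$.
> 3. In the graph $H$ on $V$, join two distinct points if they share at least $b$ neighbors in $G$.
> 4. Take the $k$ largest components of $H$ as $C_1,\dots,C_k$, and put each leftover point in any of them.
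> 5. *Reassignment Step.* Let $d_{med}(x,i)$ be the median of $d(x,y)$ over $y\in C_i\setminus\{x\}$. Simultaneously move every $x\in V$ to a cluster $i$ that minimizes $d_{med}(x,i)$.

Figure 1: The algorithm for large clusters.

# 3 Analysis of the BBG Algorithm

**Theorem 1.** *Suppose that the instance has the $(1+\alpha,\varepsilon)$-property and that every target cluster has at least $(3+10/\alpha)\varepsilon n+2$ points. Then after any positive number of Reassignment Steps, the clustering found by BBGlarge has cost at most*
$$\left(1+\frac{1}{1+5/\alpha}\right)OPT.$$
*In particular, BBGlarge with two Reassignment Steps is a $\left(1+\frac1{1/2+5/\alpha}\right)$-approximation algorithm on these instances.*

*Proof.* Write $m=\varepsilon n$ and $r=\tau/2=\alpha OPT/(5m)$. Fix an optimal clustering $O_1,\dots,O_k$ with centers $c_1,\dots,c_k$, numbered so that it misclassifies at most $m$ points. Then
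$$|O_i|\ \ge\ |C_i^*|-m\ \ge\ 2b+2. \tag{1}$$

For $x\in O_i$, let $w(x)=d(x,c_i)$, and let $g(x)=\min_{j\ne i}d(x,c_j)-w(x)\ge0$ be the *gap* of $x$. We write $w(S)=\sum_{x\in S}w(x)$, so that $w(V)=OPT$. The *core* of $O_i$ is $K_i=\{x\in O_i: w(x)\le r\}$. We call a point $z$ *ambiguous* if $g(z)+g(u)\le4r$ for some $u\in V$, where $u=z$ is allowed.

**Claim 2.** *At most $m$ points are ambiguous.*

Let $M=\lfloor m\rfloor$, and let $z_0,\dots,z_M$ be the $M+1$ points of smallest gap, in nondecreasing order of gap. If the claim fails, they are all ambiguous, so $g(z_0)+g(z_t)\le4r$ for $t=0,\dots,M$. Their gaps then sum to at most $4rM$ if $M\ge1$, and to at most $2r$ if $M=0$. Since $m\geq 2/5$, the sum is at most $5rm=\alpha OPT$ in both cases.

Starting from the optimal clustering, move the correctly classified $z_t$ to their second closest centers one at a time, until exactly $M+1$ points are misclassified. The resulting clustering $P_1,\dots,P_k$ costs at most $(1+\alpha)OPT$ and misclassifies more than $m$ points. Renumbering does not help: if $C_i^*$ is matched with a cluster other than $P_i$, then at least $|C_i^*\cap P_i|\ge 3m+2-(M+1)>m$ points are misclassified. This contradicts the $(1+\alpha,\varepsilon)$-property. ◇

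**Claim 3.** *The clusters formed in line 4 can be numbered so that $K_i\subseteq C_i$ for all $i$.*

If $u\in O_i$ and $z\in O_j$ are adjacent in $G$ and $i\neq j$, then $z$ is ambiguous, because
$$g(u)+g(z)\le\big(d(u,c_j)-d(z,c_j)\big)+\big(d(z,c_i)-d(u,c_i)\big)\le 2d(u,z)\le4r.$$
A common neighbor of two points in different optimal clusters lies outside the cluster of one of them, and is therefore ambiguous. As $m<b$, Claim 2 shows that $H$ has no edge between different optimal clusters.

By Markov's inequality, at most $5m/\alpha<b$ points lie outside the cores. Hence $|K_i|>b+2$ by (1). Since $K_i$ is a clique in $G$, it is then also a clique in $H$. So the cores lie in $k$ distinct components of $H$, each with more than $b$ points, while every other component has fewer than $b$ points. ◇

The next claim is the main step.

**Claim 4.** *Let $C_1,\dots,C_k$ be any clustering with $K_i\subseteq C_i$ for all $i$. Then there are $r_1,\dots,r_k\ge0$ with $\sum_i r_i=OPT/b\le r$ such that*
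$$|d_{med}(x,i)-d(x,c_i)|\le r_i\qquad\text{for all } x\in V \text{ and all } i.$$

We take
$$r_i=\frac{w(O_i)+w(C_i)}{2b}.$$
These numbers sum to $OPT/b$, which is at most $r$ because $b\ge5m/\alpha$. Fix $i$, and let $B=\{y\in O_i:w(y)\le r_i\}$, so that $B\subseteq K_i\subseteq C_i$. Every point $y$ of $O_i\cup C_i$ outside $B$ has $w(y)>r_i$, since a point of $C_i\setminus O_i$ lies in no core. Markov's inequality and (1) now give
$$|O_i\setminus B|+|C_i\setminus B|\ \le\ 2b\ \le\ |O_i|-2,$$
that is, $|B|\ge|C_i\setminus B|+2$. So more than half of the points $y\in C_i\setminus\{x\}$ lie in $B$. Each of them satisfies $|d(x,y)-d(x,c_i)|\le w(y)\le r_i$, and hence the median satisfies the same bound. ◇

To finish the proof, apply a Reassignment Step to a clustering with $K_i\subseteq C_i$ for all $i$. Suppose that it puts a point $x\in O_i$ in cluster $j\ne i$. Then $d_{med}(x,j)\le d_{med}(x,i)$, so Claim 4 gives
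$$g(x)\ \le\ d(x,c_j)-w(x)\ \le\ r_i+r_j\ \le\ OPT/b\ \le\ r. \tag{2}$$
Thus $x$ is ambiguous, and there are at most $m$ such points. By (2), serving the new clusters from $c_1,\dots,c_k$ costs at most
$$OPT+m\cdot\frac{OPT}{b}=\left(1+\frac1{1+5/\alpha}\right)OPT.$$

Moreover, such a point $x$ is not in $K_i$. Otherwise (2) would give $d(c_i,c_j)\le2w(x)+r\le3r$. Every $z\in O_i$ would then have $g(z)+g(x)\le d(c_i,c_j)+r\le4r$, which contradicts Claim 2 because $|O_i|>m$. So the new clusters again contain their cores. The theorem follows from Claim 3 by induction on the number of Reassignment Steps. □

**Remark 1.** *The refinement for larger clusters in [5, Remark 1] follows in the same way. If the lower bound on the target cluster sizes is raised by $\kappa\varepsilon n$, where $\kappa\ge0$, we may replace $b$ by $b+\kappa m/2$ in (1), Claim 4 and (2). The factor becomes $1+\frac1{1+5/\alpha+\kappa/2}$.*

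Finally, we record that the range $\varepsilon n\ge2/5$ cannot be extended. The proof, which plays no role in Theorem 1, is in Appendix A.

**Lemma 5.** *For every $\alpha>0$ and $0<m<2/5$, there are instances with $k=2$ and $\varepsilon n=m$ that have the $(1+\alpha,\varepsilon)$-property and the cluster sizes required in Theorem 1, but for which $H$ is connected. On these instances BBGlarge has no constant approximation guarantee.*

# 4 Conclusion and Open Problems

The guarantee of Schalekamp et al. [5] has a direct explanation. Once every cluster contains its core, a Reassignment Step sends each point to its closest optimal center, up to an additive error of $OPT/b$. The $(1+\alpha,\varepsilon)$-property allows such an error to affect only $\varepsilon n$ points.

We have not determined whether the factor $1+\frac1{1+5/\alpha}$ is tight for BBGlarge. It would also be interesting to know whether further Reassignment Steps improve the worst case.

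# A Proofs

*Proof of Lemma 5.* Let $X=V$ consist of two groups of $s$ points, which form the target clustering, and let $\varepsilon=m/(2s)$. Distinct points in the same group are at distance $1$, and points in different groups are at distance $L=2\alpha(2s-2)/(5m)$. Since $m<2/5$, for all large $s$ we have $L>\alpha(2s-2)+1$ and $s\ge(3+10/\alpha)m+2$.

The target clustering costs $2s-2$. Any other clustering has a cluster that meets both groups, so it costs at least $L+2s-3>(1+\alpha)(2s-2)$. Hence $OPT=2s-2$, and the instance has the $(1+\alpha,\varepsilon)$-property.

However, $\tau=L$ and $b\le n-2$, so both $G$ and $H$ are complete graphs. The algorithm therefore finds no second cluster. It either fails or, if empty clusters are ignored, returns $V$ as a single cluster. That cluster costs at least $sL\ge \alpha s\cdot OPT$, and $s$ can be arbitrarily large. □
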